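# How Many Generators Does an Integrator Reach Set Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a zonotope with a given number of generators can over-approximate the reach set of a $d$-state integrator with box-valued input and a single initial state. If all relative degrees are at least two, then relative accuracy $\varepsilon\le1$ takes $\Theta(d/\sqrt\varepsilon)$ generators, with absolute constants. The least number is asymptotic to $\pi d/\sqrt{8\varepsilon}$ when $\varepsilon\to0$ and the smallest relative degree tends to infinity, at any relative rate. For a single input and fixed $d\ge2$, the best volume ratio attainable with $N$ generators is $1-\kappa_d/N^2+o(N^{-2})$. We express $\kappa_d$ through Legendre polynomials and show that $\kappa_d\sim\pi^2d^3/72$. The lower bounds on the error apply to arbitrary zonotopes, and explicit constructions match them.

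## I. Introduction

Reachability software such as CORA [2] stores sets as zonotopes. Its cost is governed by the *zonotope order*, the number of generators divided by the state dimension. Haddad and Halder [1] showed that integrator reach sets are zonoids and found their volume in closed form. They proposed scoring an over-approximation by the ratio of the true volume to the computed one. To interpret such a score, one needs to know how much of the error is due to the algorithm and how much is unavoidable for any zonotope of that order. This leads to three questions.

- **Q1.** How many generators does a prescribed accuracy require (Section III)?
- **Q2.** What is the best volume ratio attainable with $N$ generators (Section IV)?
- **Q3.** What do the answers imply for benchmarking (Section V)?

Consider $m$ decoupled chains of integrators with relative degrees $r_1,\dots,r_m$, and let $d=r_1+\dots+r_m$. The $j$th input ranges over $[\nu_j-\mu_j,\nu_j+\mu_j]$ with $\mu_j>0$. Starting from a single initial state, the reach set at time $t>0$ is
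$$
\mathcal R=c+\prod_{j=1}^m\Big\{\mu_j\int_0^t\xi_j(s)u(s)\,ds:\ |u|\le1\Big\},\qquad 
\xi_j(s)=\Big(\tfrac{s^{r_j-1}}{(r_j-1)!},\dots,s,1\Big)^{\!\top},
\tag{1}
$$
where $c$ is its center.

For choosing the order, [1] points to the theory of general zonoids [3]. There, $O(\varepsilon^{-2}d\log d)$ generators give relative accuracy $\varepsilon$ [4]. For fixed $d$, the worst case is of order $\varepsilon^{-2(d-1)/(d+2)}$ [3], [5], [6]. The exponent tends to $2$ with the dimension, so no bound for general zonoids can give the exponent $1/2$ found here.

For a fixed linear system, time discretizations with error $O(N^{-2})$ are known, with system-dependent constants [7], [8]. Uniformly in the degree, piecewise constant approximation of polynomials on Chebyshev cells [9] yields $O(d/\varepsilon)$ generators. Sharp constants for best approximation are classical for polygons [10] and for polytopes with a given number of facets [11]. Our volume formula for $d=2$ is the familiar affine arc length formula. For zonotopes with a given number of generators in dimension three or more, we know of no earlier sharp constant.

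Two ingredients of our proofs have precedents. The assignment of generators to blocks in Appendix D is a Gaussian version of Dor's principle that almost $\ell_1$ families in $L_1$ are almost disjoint [12]. The first step of Appendix E uses de Bruijn's formula [13] and skew-orthogonal polynomials, as in random matrix theory [14].

Section II collects notation and standard facts. Sections III–V answer Q1–Q3, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

*1) Normal form.* Let $\gamma(s)=(1,s,\dots,s^{n-1})^\top$ and
$$\mathcal K_n=\Big\{\int_{-1}^1\gamma(s)u(s)\,ds:\ |u|\le1\Big\}.$$
We identify $p\in\mathbb R^n$ with the polynomial $p(s)=\langle p,\gamma(s)\rangle$ in the space $\mathcal P_n$ of polynomials of degree less than $n$. The support function of $\mathcal K_n$ is $\|p\|_1=\int_{-1}^1|p|$. An invertible affine map takes $\mathcal R$ to $\mathcal K_{r_1}\times\dots\times\mathcal K_{r_m}$, and the quantities we study are invariant under such maps.

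*2) Zonotopes.* A zonotope with generators $v_1,\dots,v_N$ is a translate of $\mathcal Z=\sum_i[-v_i,v_i]$. The support function of $\mathcal Z$ is $h_{\mathcal Z}(p)=\sum_i|\langle p,v_i\rangle|$. If a translate of $\mathcal Z$ contains, or is contained in, an origin-symmetric convex body, then the same holds for $\mathcal Z$. In the normal form we may therefore assume that zonotopes are centered.

*3) Generating measures.* A centered zonoid has support function $\int|\langle p,v\rangle|\,d\mu(v)$ for a generating measure $\mu$. The induced measure on projective space, weighted by length, is unique [15, Sec. 3.5]. By weak compactness, if zonotopes converge to $\mathcal K_n$ in the Hausdorff metric, then their generators satisfy
$$
\sum_i\psi(v_i)\longrightarrow\int_{-1}^1\psi(\gamma(s))\,ds
\tag{2}
$$
for every continuous, even, 1-homogeneous function $\psi$.

*4) Mixed volumes.* For zonoids in $\mathbb R^d$,
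$$
V(\mathcal A_1,\dots,\mathcal A_d)=\frac{2^d}{d!}\int|\det(v_1,\dots,v_d)|\,d\mu_{\mathcal A_1}(v_1)\cdots d\mu_{\mathcal A_d}(v_d).
\tag{3}
$$
We write $\mathcal A[k]$ for $k$ copies of $\mathcal A$. Mixed volumes are monotone under inclusion. Minkowski's inequality states that $V(\mathcal A,\mathcal B[d-1])^d\ge\operatorname{vol}(\mathcal A)\operatorname{vol}(\mathcal B)^{d-1}$. Planar bodies with support functions $h(\theta),g(\theta)$ have mixed area $\frac12\int_0^{2\pi}(hg-h'g')$. See [15, Ch. 5 and 7].

*5) Trigonometric polynomials.* The substitution
$$f(\theta)=p(\cos\theta)\sin\theta\tag{4}$$
maps $\mathcal P_n$ onto the odd trigonometric polynomials of degree at most $n$, and $\|p\|_1=\int_0^\pi|f|$. Every trigonometric polynomial of degree at most $n$ satisfies Bernstein's inequality $\|f'\|\le n\|f\|$, in both the $L^1$ and the $L^\infty$ norm of the circle [16, Ch. X].

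## III. Optimal Zonotope Order

Let $N^\star(\mathcal R,\varepsilon)$ be the least number of generators of a zonotope $\mathcal Z$ with
$$\mathcal R\subseteq\mathcal Z\subseteq c+(1+\varepsilon)(\mathcal R-c).$$

### A. An Explicit Over-approximation

**Theorem 1.** *Let $\varepsilon>0$ and $N_j=\big\lceil\pi r_j\sqrt{(1+\varepsilon)/(8\varepsilon)}\,\big\rceil$. Let $\mathcal Z_0$ be the set of states reached when the $j$th input is held constant between the consecutive instants*
$$t\sin^2\frac{i\pi}{2N_j},\qquad i=0,\dots,N_j .$$
*Then $\mathcal Z_0\subseteq\mathcal R\subseteq c+(1+\varepsilon)(\mathcal Z_0-c)$. Consequently,*
$$N^\star(\mathcal R,\varepsilon)\le\pi d\sqrt{\frac{1+\varepsilon}{8\varepsilon}}+m .$$

### B. Optimality Among All Zonotopes

A competing zonotope need not come from a time discretization. In a fixed dimension, (2) forces most of its generating measure toward the curve $\gamma$, but this argument is not uniform in $d$. We therefore find many almost disjoint copies of a fixed space $\mathcal P_n$ inside the large one. A generator may act on several copies, so we need a way of counting that discounts short generators.

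Fix $n\ge2$. Let $G\in\mathcal P_n$ be the random polynomial that corresponds under (4) to a constant multiple of $\sum_{k=1}^ng_k\sin k\theta$. Here the $g_k$ are independent standard Gaussians, and the constant is chosen so that $\mathbb E\|G\|_1=1$. Then $|v|_*:=\mathbb E|\langle G,v\rangle|$ is a Euclidean norm on $\mathbb R^n$. Define
$$
a_n(\varepsilon)=\inf\sum_i\min\big\{\sqrt\varepsilon,\;2n|v_i|_*\big\},\qquad a_n=\liminf_{\varepsilon\downarrow0}a_n(\varepsilon),
\tag{5}
$$
where the infimum is over all centered zonotopes with $(1-\varepsilon)\mathcal K_n\subseteq\mathcal Z\subseteq\mathcal K_n$.

**Proposition 1.** *We have $a_n>0$ for every $n\ge2$, and $\liminf_{n\to\infty}a_n/n\ge\pi/\sqrt8$.*

**Proposition 2.** *Let $n\ge2$, $\ell,b\ge1$ and $r\ge(n+\ell)b$ be integers. There are linear $L^1$-isometries $J_1,\dots,J_b:\mathcal P_n\to\mathcal P_r$ such that, for independent copies $G_k$ of $G$,*
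$$\mathbb E\Big\|\sum_{k=1}^bJ_kG_k\Big\|_1\ge(1-\eta_\ell)\,b,\qquad \eta_\ell:=\frac{8(1+\log\ell)}{\ell}.$$

These propositions lead to our first main result.

**Theorem 2.** *Let $\mathcal R$ be given by (1).*

*(i) There are absolute constants $C_1,C_2>0$ such that, whenever all $r_j\ge2$ and $0<\varepsilon\le1$,*
$$C_1\frac d{\sqrt\varepsilon}\le N^\star(\mathcal R,\varepsilon)\le C_2\frac d{\sqrt\varepsilon}.$$

*(ii) If $\varepsilon\to0$ and $\min_jr_j\to\infty$, at any relative rate and with any number of inputs, then*
$$N^\star(\mathcal R,\varepsilon)=(1+o(1))\,\frac{\pi d}{\sqrt{8\varepsilon}} .$$

**Remark 1.** For $m=1$, the number $N^\star$ is the least $N$ for which $(\mathcal P_d,\|\cdot\|_1)$ embeds linearly in $\ell_1^N$ with distortion $1+\varepsilon$. Theorem 2 thus also determines this embedding dimension asymptotically.

## IV. Optimal Volume Ratio

As in the numerical study of [1], we now take $m=1$. The best possible score with $N$ generators is
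$$
\mathsf s_d(N)=\sup\Big\{\frac{\operatorname{vol}\mathcal R}{\operatorname{vol}\mathcal Z}:\ \mathcal Z\supseteq\mathcal R\text{ is a zonotope with at most }N\text{ generators}\Big\}.
$$

### A. The Sharp Constant

Let $L_k$ be the Legendre polynomials, normalized by $L_k(1)=1$. Put
$$
Q_d=\sum_{\substack{1\le k\le d-1\\ k\equiv d-1\ (\mathrm{mod}\ 2)}}(2k+1)\big((L_k')^2-L_kL_k''\big).
\tag{6}
$$

**Theorem 3.** *Let $m=1$ and fix $d\ge2$. Then $Q_d>0$ on $[-1,1]$, and as $N\to\infty$,*
$$
\mathsf s_d(N)=1-\frac{\kappa_d}{N^2}+o(N^{-2}),\qquad 
\kappa_d=\frac1{48}\Big(\int_{-1}^1Q_d(s)^{1/3}\,ds\Big)^3 .
$$

An asymptotically optimal zonotope uses time steps with density proportional to $Q_d^{1/3}$, together with the explicit correction (17) below.

For the three dimensions tested in [1], the theorem gives the following.

| $d$ | $Q_d(s)$ | $\kappa_d$ |
|---|---|---|
| 2 | $3$ | $1/2$ |
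| 3 | $\frac{15}2(1+3s^2)$ | $\approx2.34$ |
| 4 | $\frac{75}4(1+7s^4)$ | $\approx6.34$ |

### B. Scaling Law

**Theorem 4.** *For all $d\ge2$, we have $\kappa_d\le\pi^2(d^3-d)/72$. Moreover, $\kappa_d/d^3\to\pi^2/72$ as $d\to\infty$.*

## V. Benchmarking Against the Optimum

The experiments in [1] use zonotope order 50. By Theorem 1, this order suffices for relative accuracy $5\times10^{-4}$ in every dimension and at every time. For $d=2,3,4$, the leading term $\kappa_d/N^2$ of the unavoidable volume loss is about $5\times10^{-5}$, $1.0\times10^{-4}$ and $1.6\times10^{-4}$, respectively.

Theorem 1 also gives a guarantee that is uniform in the dimension. Whenever $N>\pi d/\sqrt8$,
$$\mathsf s_d(N)\ge\Big(1-\frac{\pi^2d^2}{8N^2}\Big)^d .$$
In particular, the best score tends to one if the order grows faster than $\sqrt d$.

**Remark 2.** The placement of the holding instants matters. For $m=1$ and $N$ equal steps, the inclusions of Theorem 1 require $N=\Omega(d^2)$ even when $\varepsilon=1$. To see this, let $k=\lfloor(d+2)/3\rfloor$ and
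$$P(\cos\theta)=(1-\cos\theta)\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^6 .$$
Then $P'\in\mathcal P_d$, $P(1)=0$, and $\|P'\|_1\ge P(\cos(\pi/k))\ge32/(\pi^4k^2)$. On the other hand, $0\le P(s)\le8k^{-6}(1-s)^{-2}$. The support function of the equal-step zonotope at $P'$ is the variation of $P$ along the grid, and is therefore at most $7N^2/k^6$.

## VI. Epilogue

*Recap.* For integrators with box-valued input and a single initial state, the optimal zonotope order is asymptotic to $\pi/\sqrt{8\varepsilon}$ as $\varepsilon\to0$ and the relative degrees grow. Holding the input between Chebyshev instants and then dilating attains this order. For a single input and each fixed $d\ge2$, we also determined the leading term of the least possible volume loss.

*What Next.* The optimality statement in Theorem 3, unlike that in Theorem 2, is proved only for fixed $d$. Theorem 4 suggests that order $\sqrt d$ is necessary to keep the score bounded away from zero as $d$ grows. We have not proved this.

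## Appendix

### A. Proof of Theorem 1

We first show that if $f$ is a real trigonometric polynomial and the circle is divided into arcs $I$ of equal length $\delta$, then
$$
\int|f|-\sum_I\Big|\int_If\Big|\le\frac{\delta^2}8\int|f''| .
\tag{7}
$$
Let $f\not\equiv0$. Both sides are continuous under rotation of the arcs, so we may assume that $f$ does not vanish at their endpoints or midpoints. On each arc, let $v$ be the sign of $f$ at the midpoint. The left side of (7) is at most $\int(|f|-vf)=2\int_{\{vf<0\}}|f|$.

Let $x_j$ be the sign changes of $f$ in cyclic order. Put $\sigma_j=1$ at upward crossings and $\sigma_j=-1$ at downward ones. The $x_j$ cut each half-arc into pieces. Call a piece bad if the sign of $f$ on it is opposite to $v$.

The endpoint of a bad piece that is nearer to the midpoint of its arc is some $x_j$. Name that closed piece $B_j$, and set $B_j=\{x_j\}$ for the remaining indices. The intervals $B_j$ are in weak cyclic order and have length at most $\delta/2$.

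Let $y_j$ maximize $\sigma_jf'$ on $B_j$. This maximum is nonnegative, and $|f(x)|\le|x-x_j|\,\sigma_jf'(y_j)$ on $B_j$. Since the $\sigma_j$ alternate,
$$
2\sum_j\int_{B_j}|f|\le\frac{\delta^2}4\sum_j\sigma_jf'(y_j)=\frac{\delta^2}8\sum_j\sigma_j\big(f'(y_j)-f'(y_{j+1})\big)\le\frac{\delta^2}8\int|f''| .
$$
This proves (7).

For $p\in\mathcal P_r$, apply (7) to the function (4), with nodes at the multiples of $\pi/N$. By Bernstein's inequality, with $s_i=-\cos(i\pi/N)$,
$$
\Big(1-\frac{\pi^2r^2}{8N^2}\Big)\|p\|_1\le\sum_{i=1}^N\Big|\int_{s_{i-1}}^{s_i}p\Big|\le\|p\|_1 .
$$
For $r=r_j$ and $N=N_j$, the middle term is the support function of the $j$th factor of $\mathcal Z_0$ in normal form. The factor on the left is at least $1/(1+\varepsilon)$. Taking the product over $j$ completes the proof. ∎

### B. Proof of Proposition 1

*Step 1: A limiting step size.* Choose $\varepsilon_k\to0$ and admissible zonotopes $\mathcal Z_k$ for which the sums in (5) tend to $a_n$. On the compact space $\mathbb{RP}^{n-1}\times[0,\infty]$, place mass $|v|_*$ at the point $([v],|v|_*/\sqrt{\varepsilon_k})$ for each nonzero generator $v$ of $\mathcal Z_k$. The total mass is at most one. Pass to a subsequence along which these measures converge weakly to a measure $\tau$.

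By (2), the first marginal of $\tau$ is the image of $|\gamma(s)|_*\,ds$ under $s\mapsto[\gamma(s)]$. Define the upper semicontinuous function
$$H(s)=\frac{\max\{\lambda:([\gamma(s)],\lambda)\in\operatorname{supp}\tau\}}{|\gamma(s)|_*} .$$
Then
$$
a_n=\int\min\{1/\lambda,2n\}\,d\tau\ge\int_{-1}^1\min\{1/H(s),\,2n|\gamma(s)|_*\}\,ds .
\tag{8}
$$

*Step 2: A constraint on $H$.* We claim that if $s_1,\dots,s_l\in(-1,1)$ are distinct simple zeros of $p\in\mathcal P_n$, then
$$
\sum_jH(s_j)^2|p'(s_j)|\le4\|p\|_1 .
\tag{9}
$$
Discard the zeros at which $H$ vanishes, and fix numbers $0<H_j<H(s_j)$. Every point of $\operatorname{supp}\tau$ is a limit of atoms along the whole subsequence. Hence, for large $k$ and up to sign, $\mathcal Z_k$ has distinct generators $m_{jk}\gamma_{jk}$ with $\gamma_{jk}\to\gamma(s_j)$ and $m_{jk}\ge H_j\sqrt{\varepsilon_k}$.

Write $p=w\prod_j(s-s_j)$. Evaluations at the $s_j$ are linearly independent on the subspace $w\mathcal P_{l+1}$ of $\mathcal P_n$. This subspace therefore contains polynomials $p_k\to p$ with $\langle p_k,\gamma_{jk}\rangle=0$ for all $j$. It also contains a polynomial $z$ with $z(s_j)=H_j|p'(s_j)|/2$.

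Put $\delta=\sqrt{\varepsilon_k}$, and consider the second difference
$$D_k=\tfrac12h_{\mathcal Z_k}(p_k+\delta z)+\tfrac12h_{\mathcal Z_k}(p_k-\delta z)-h_{\mathcal Z_k}(p_k).$$
Every generator contributes a nonnegative amount to $D_k$. Keeping only the selected ones gives
$$D_k\ge\delta^2\Big(\sum_jH_jz(s_j)-o(1)\Big).$$
In the other direction, the inclusions $(1-\delta^2)\mathcal K_n\subseteq\mathcal Z_k\subseteq\mathcal K_n$ give
$$
D_k\le\int_{-1}^1(\delta|z|-|p_k|)_++\delta^2\|p_k\|_1
=\delta^2\Big(\sum_j\frac{z(s_j)^2}{|p'(s_j)|}+\|p\|_1+o(1)\Big).
$$
For the last equality, factor out $|w|$. The integrand is then supported within $O(\delta)$ of the $l$ simple zeros of $p_k/w$. Linearize there and use $\int_{\mathbb R}(\delta a-b|x|)_+dx=\delta^2a^2/b$.

Comparing the two bounds and letting $H_j\uparrow H(s_j)$ proves (9). Taking $p=s-s_1$ shows that $H\le\sqrt8$ on $(-1,1)$. By (8), $a_n>0$.

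*Step 3: Averaging over a phase.* For $0<\theta<\pi$, let
$$\hat H(\theta)=\frac{H(\cos\theta)}{\sin\theta},\qquad\omega_n(\theta)=|\gamma(\cos\theta)|_*\sin\theta .$$
The function $\omega_n$ is the probability density on $(0,\pi)$ proportional to $\Sigma_n=(\sum_{k=1}^n\sin^2k\theta)^{1/2}$. We have $\Sigma_n\le\sqrt n$, $\int_0^\pi\Sigma_n^2=\pi n/2$, and $\Sigma_n^2/n\to1/2$ pointwise. Hence
$$\omega_n\le2/\pi,\qquad\omega_n\to1/\pi\ \text{ pointwise}.\tag{10}$$
Under (4), inequality (9) becomes
$$\sum_j\hat H(\theta_j)^2|f'(\theta_j)|\le4\int_0^\pi|f|\tag{11}$$
for simple zeros $\theta_j\in(0,\pi)$ of any odd trigonometric polynomial $f$ of degree at most $n$.

Let $S$ be the Fejér mean of order $\lfloor\sqrt n\rfloor$ of $\operatorname{sgn}\sin\theta$. Then $S$ is odd, $|S|\le1$, $|S'|\le\sqrt n$, and $S\to1$ on $(0,\pi)$ as $n\to\infty$. With $n'=n-\lfloor\sqrt n\rfloor$, put
$$A=\sin n'\theta,\qquad B=S\cos n'\theta,\qquad W=AB'-A'B=-n'S+S'\sin n'\theta\cos n'\theta .$$
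Thus $|W|/n\to1$ on $(0,\pi)$, and $\rho:=\sqrt{A^2+B^2}\le1$.

Where $W\ne0$, write $(A,B)=\rho(\cos\varphi,\sin\varphi)$, so that $\varphi'=W/\rho^2$. On this set, the zeros of $f_\alpha=A\cos\alpha+B\sin\alpha=\rho\cos(\varphi-\alpha)$ are simple, with $|f_\alpha'|=\rho|\varphi'|$. Apply (11) to these zeros, integrate over $\alpha\in[0,\pi)$, and change variables from $\alpha$ to $\theta$. This gives
$$
\int_0^\pi\hat H^2W^2\le\int_{\{W\neq0\}}\hat H^2\rho\,(\varphi')^2\le8\int_0^\pi\rho\le8\pi .
$$
The arithmetic–geometric mean inequality gives
$$\frac1{\hat H}+\frac{n}{16\sqrt8}\hat H^2W^2\ge\frac{3n}{2\sqrt8}\Big|\frac Wn\Big|^{2/3}.$$
The right side of (8) equals $\int_0^\pi\min\{1/\hat H,2n\omega_n\}$. Therefore
$$
\frac{a_n}n\ge\int_0^\pi\min\Big\{\frac3{2\sqrt8}\Big|\frac Wn\Big|^{2/3},\,2\omega_n\Big\}d\theta-\frac\pi{2\sqrt8}.
$$
Since $2/\pi>3/(2\sqrt8)$, Fatou's lemma and (10) yield $\liminf a_n/n\ge\pi/\sqrt8$. ∎

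### C. Proof of Proposition 2

Let $I_k=[(k-1)\pi/b,k\pi/b]$, and let $F$ be the Fejér kernel of degree $\ell b-1$ with integral one. Define polynomials $\chi_k$, nonnegative on $[-1,1]$, by
$$\chi_k(\cos\theta)=(F*\mathbf 1_{I_k\cup-I_k})(\theta).$$
With $T_b$ the Chebyshev polynomial of the first kind, set
$$J_kq=\chi_k\cdot(q\circ T_b)\cdot T_b' .$$
Its degree is less than $(n+\ell)b\le r$.

The translates of $I_k\cup-I_k$ by multiples of $2\pi/b$ tile the circle. Hence $\sum_{s:\,T_b(s)=y}\chi_k(s)=1$ for $y\in(-1,1)$. The substitution $y=T_b(s)$ now gives $\|J_kq\|_1=\|q\|_1$.

Let $E_kq$ equal $(q\circ T_b)T_b'$ on $\cos(I_k)$ and zero elsewhere. Then $\|E_kq\|_1=\|q\|_1$ as well, and so
$$\|J_kq-E_kq\|_1=2\int_{\cos(I_k)}(1-\chi_k)\,|(q\circ T_b)T_b'| .$$

We have $F(x)\le\pi/(2\ell bx^2)$ on $[-\pi,\pi]$. If $\theta\in I_k$ lies at distance $\pi y/b$ from the nearer endpoint of $I_k$, it follows that $1-\chi_k(\cos\theta)\le\min\{1,1/(\ell y)\}$. By (10), the measure $\mathbb E|(G\circ T_b)T_b'|\,ds$ is at most $(2b/\pi)\,d\theta$. Thus
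$$\mathbb E\|J_kG-E_kG\|_1\le8\int_0^{1/2}\min\Big\{1,\frac1{\ell y}\Big\}dy\le\eta_\ell .$$
The functions $E_kG_k$ have essentially disjoint supports, so $\mathbb E\|\sum_kE_kG_k\|_1=b$. The triangle inequality completes the proof. ∎

### D. Proof of Theorem 2

The upper bounds follow from Theorem 1, since $m\le d$.

Let $h$ be the support function of $\prod_j\mathcal K_{r_j}$, which is the sum of the $L^1$ norms on $\bigoplus_j\mathcal P_{r_j}$. After rescaling, an optimal zonotope has generators $v_1,\dots,v_{N^\star}$ and satisfies $(1-\varepsilon)h\le h_{\mathcal Z}\le h$.

Suppose that $J_1,\dots,J_B$ are linear isometries from $\mathcal P_n$ into this space, with $\mathbb E\,h(\sum_kJ_kG_k)\ge(1-\eta)B$ for some $\eta\ge0$. Put $x_{ik}=|J_k^\top v_i|_*$ and $x_i=(x_{ik})_{k}\in\mathbb R^B$. Variances of independent Gaussians add, so
$$
\sum_i\|x_i\|_{\ell_1}=\sum_k\mathbb E\,h_{\mathcal Z}(J_kG_k)\le B,\qquad
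\sum_i\|x_i\|_{\ell_2}=\mathbb E\,h_{\mathcal Z}\Big(\sum_kJ_kG_k\Big)\ge(1-\varepsilon-\eta)B .
$$
Since $\|x\|_{\ell_2}\le\frac12(\|x\|_{\ell_1}+\|x\|_{\ell_\infty})$, we obtain
$$\sum_i\big(\|x_i\|_{\ell_1}-\|x_i\|_{\ell_\infty}\big)\le2(\varepsilon+\eta)B .$$

Each $J_k^\top\mathcal Z$ is admissible in (5), so $Ba_n(\varepsilon)\le\sum_{i,k}\min\{\sqrt\varepsilon,2nx_{ik}\}$. For each $i$, bound one term with the largest $x_{ik}$ by $\sqrt\varepsilon$, and the other terms by $2nx_{ik}$. This gives
$$
N^\star\sqrt\varepsilon\ge B\big(a_n(\varepsilon)-4n(\varepsilon+\eta)\big).
\tag{12}
$$

For (ii), fix $n$ and $\ell$, and apply Proposition 2 to each chain. Then (12) holds with $\eta=\eta_\ell$ and $B=\sum_j\lfloor r_j/(n+\ell)\rfloor$. As $\min_jr_j\to\infty$, we have $B/d\to1/(n+\ell)$. Hence
$$\liminf\frac{N^\star\sqrt\varepsilon}d\ge\frac{a_n-4n\eta_\ell}{n+\ell}.$$
Let $n\to\infty$ and then $\ell\to\infty$. By Proposition 1, the left side is at least $\pi/\sqrt8$.

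For (i), take $n=2$. Choose $\ell$ and $\varepsilon_0>0$ so that $a_2(\varepsilon)-8(\varepsilon+\eta_\ell)$ is bounded below by a positive constant for $\varepsilon\le\varepsilon_0$. Use Proposition 2 for the chains with $r_j\ge\ell+2$, and the inclusion $\mathcal P_2\subseteq\mathcal P_{r_j}$ for each remaining chain. Then $B\ge d/(2\ell+4)$, and (12) proves the claim for $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$, the claim follows from $N^\star\ge d$. ∎

### E. Proof of Theorem 3

Write $\mathcal K=\mathcal K_d$, $Q=Q_d$ and $V_0=\operatorname{vol}\mathcal K$.

*Step 1: The meaning of $Q$.* Define
$$\Lambda(s)=\int_{[-1,1]^{d-2}}\big|\det\big(\gamma(s),\gamma'(s),\gamma(x_1),\dots,\gamma(x_{d-2})\big)\big|\,dx .$$
The determinant equals $\prod_j(x_j-s)^2\prod_{i<j}(x_j-x_i)$, so $\Lambda>0$. We claim that
$$
\frac{2^d\Lambda}{(d-2)!}=\frac{V_0\,Q}4 .
\tag{13}
$$

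Let $e=\int_{-1}^1\gamma$ and $\Omega=\iint_{x<y}\gamma(x)\wedge\gamma(y)$. De Bruijn's formula [13] says that
$$M_n:=\int_{-1<x_1<\dots<x_n<1}\gamma(x_1)\wedge\dots\wedge\gamma(x_n)$$
equals $\Omega^l/l!$ for $n=2l$, and $e\wedge\Omega^l/l!$ for $n=2l+1$. Identifying top-degree forms with scalars, we have $V_0=2^dM_d$ and $\Lambda/(d-2)!=\gamma\wedge\gamma'\wedge M_{d-2}$. The ratio of these two forms can be computed in any coordinates.

Take as coordinates the basis of $\mathcal P_d$ made of the pairs $(L_k',L_k)$, with $k$ as in (6), together with the constant $1$ if $d$ is odd. For odd $d$, all the paired polynomials have integral zero. Wedging with $e$ then removes every term that involves the extra coordinate.

The coefficient of $\Omega$ on two coordinates $p,z$ is $\iint\operatorname{sgn}(y-x)p(x)z(y)\,dx\,dy$. It vanishes when $p$ and $z$ have the same parity. For $(L_j',L_k)$, it equals $2\int L_jL_k=4\delta_{jk}/(2k+1)$. Thus $\Omega$ is block diagonal on the paired coordinates, and
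$$\frac{\gamma\wedge\gamma'\wedge M_{d-2}}{M_d}=\sum_k\frac{2k+1}4\big((L_k')^2-L_kL_k''\big).$$
This proves (13), and hence $Q>0$.

*Step 2: Reduction to planar projections.* Let $\mathcal Z=\mathcal Z_N\supseteq\mathcal K$ have at most $N$ generators. To bound $\operatorname{vol}\mathcal Z-V_0$ from below, we may assume that it tends to zero. By convexity, $\mathcal Z\subseteq(1+\varepsilon)\mathcal K$ with $\varepsilon=\varepsilon_N\to0$.

Let $V_k=V(\mathcal Z[k],\mathcal K[d-k])$ and $e_k=2V_{k+1}-V_k-V_{k+2}$. The $V_k$ are nondecreasing, so
$$
V_d-V_0=d(V_d-V_{d-1})+\sum_{k=0}^{d-2}(k+1)e_k\ge\sum_{k=0}^{d-2}(k+1)e_k .
\tag{14}
$$

For an independent tuple $X=(w_1,\dots,w_{d-2})$, let $|X|=|w_1\wedge\dots\wedge w_{d-2}|$, with $|X|=1$ when $d=2$. Let $v_X$ denote the orthogonal projection of $v$ onto the plane $X^\perp$. Let $p_\theta$ traverse the unit circle of this plane, and put
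$$h(\theta)=\|p_\theta\|_1,\qquad g(\theta)=h_{\mathcal Z}(p_\theta),\qquad D=g-h,\qquad W=hg'-h'g .$$
Write $d\pi_k(X)=|X|\,d(\mu_{\mathcal Z}^{k}\otimes\mu_{\mathcal K}^{d-2-k})(X)$. Formula (3), used in dimensions $d$ and $2$, gives
$$
e_k=\frac{2^{d-2}}{d!}\iint\big((D')^2-D^2\big)d\theta\,d\pi_k,\qquad
V_{k+1}-V_k=\frac{2^{d-2}}{d!}\iint D\,(h+h'')\,d\pi_k .
$$
Here $h+h''$ is a nonnegative measure in $\theta$.

With $u=D/h\in[0,\varepsilon]$, we have $(D')^2=W^2/h^2+(u^2h)'h'$. Integration by parts yields
$$\int\big((D')^2-D^2\big)=\int\frac{W^2}{h^2}-\int uD\,(h+h'').$$
Substituting this in (14) and using $V_{k+1}-V_k\le V_d-V_0$, we find
$$
(1+o(1))(V_d-V_0)\ge\frac{2^{d-2}}{d!}\sum_{k=0}^{d-2}(k+1)\iint\frac{W^2}{h^2}\,d\theta\,d\pi_k .
\tag{15}
$$

*Step 3: The cost of an edge.* Let $\mathcal O$ be the open set of unit vectors $p$ that have $d-1$ simple zeros $s_j$ in $(-1,1)$. Near such a $p$, the norm $\|\cdot\|_1$ is smooth. Its second derivative in the direction $z$ is
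$$\varrho(p,z)=2\sum_j\frac{z(s_j)^2}{|p'(s_j)|},$$
which is positive unless $z$ is a multiple of $p$. On the circle $p_\theta$, we have $h+h''=\varrho(p_\theta,\partial_\theta p_\theta)=:\varrho$ wherever $p_\theta\in\mathcal O$.

Fix an even smooth function $\zeta$ with compact support in $\mathcal O$ and $0\le\zeta\le1$. Put $\psi=\zeta(p_\theta)/(h^3\varrho)$, extended by zero. Both $\psi$ and $\psi'$ are bounded uniformly in $X$. Also $W\to0$ on the support of $\psi$, uniformly in $X$. Indeed, when convex functions converge to a smooth limit, their subgradients converge uniformly on compact sets.

On the support of $\psi$, we have $W'=-g\varrho$ between jumps. At the normal of an edge of length $\lambda$ of the projected zonotope, $W$ jumps up by $h\lambda$. Now integrate $d(\psi W^3/3)$ around the circle, and use $a^3-b^3\ge(a-b)^3/4$ for $a\ge b$. This gives
$$
\int\zeta\,\frac gh\,\frac{W^2}{h^2}-\frac13\int\psi'W^3\ge\frac1{12}\sum_{\text{edges}}\frac{\zeta\lambda^3}{\varrho}.
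$$
The left side is at most $(1+o(1))\int W^2/h^2$, uniformly in $X$.

Each generator $v$ contributes length $2|v_X|$ to two opposite edges, and merging parallel contributions only increases the sum of cubes. Therefore
$$
(1+o(1))\,|X|\int\frac{W^2}{h^2}\ge\frac43\sum_i\Psi(X,v_i),\qquad
\Psi(X,v):=\frac{|X|\,|v_X|^3\,\zeta(p)}{\varrho(p,v_X/|v_X|)} .
\tag{16}
$$
Here $p$ is a unit normal to $X$ and $v$. We set $\Psi=0$ if these vectors are dependent or if $p\notin\mathcal O$.

*Step 4: Passing to the limit.* The function $\Psi$ is even in each vector, 1-homogeneous in each $w_j$, and 3-homogeneous in $v$. It is continuous, including at dependent tuples, because it is $O(|w_1\wedge\dots\wedge w_{d-2}\wedge v|\,|v|^2)$.

Let $\Psi_N(v)=\int\Psi(X,v)\,d(\mu_{\mathcal Z}^k\otimes\mu_{\mathcal K}^{d-2-k})$. By (2) and equicontinuity, $\Psi_N$ converges uniformly on the unit sphere to $\Psi_\infty(v)=\int\Psi(X,v)\,d\mu_{\mathcal K}^{d-2}$. Hölder's inequality and a second use of (2) give
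$$
N^2\sum_i\Psi_N(v_i)\ge\Big(\sum_i\Psi_N(v_i)^{1/3}\Big)^3\longrightarrow\Big(\int_{-1}^1\Psi_\infty(\gamma(s))^{1/3}ds\Big)^3 .
$$

Take $X=(\gamma(x_1),\dots,\gamma(x_{d-2}))$ and $v=\gamma(s)$, with distinct points in $(-1,1)$. The polynomial $z=v_X/|v_X|$ vanishes at every $x_j$, and $z(s)=|v_X|$. Thus $\varrho(p,z)=2|v_X|^2/|p'(s)|$, and
$$\Psi(X,\gamma(s))=\tfrac12\zeta(p)\,|\det(X,\gamma(s),\gamma'(s))| .$$
Hence $\Psi_\infty(\gamma(s))\uparrow\Lambda(s)/2$ as $\zeta\uparrow\mathbf 1_{\mathcal O}$. Combining this with (15), (16) and (13), we obtain
$$
\liminf_{N\to\infty}N^2(V_d-V_0)\ge\frac{2^{d-2}}{d!}\binom d2\cdot\frac43\cdot\frac12\Big(\int\Lambda^{1/3}\Big)^3=\kappa_dV_0 .
$$

*Step 5: A matching zonotope.* Let $\phi=Q^{-1/3}\int_{-1}^1Q^{1/3}$. Then $\int1/\phi=1$ and $\int\phi^2Q=48\kappa_d$. Choose nodes $-1=s_0<\dots<s_N=1$ such that $1/\phi$ has integral $1/N$ over each cell. A cell containing $s$ has length $\phi(s)/N+O(N^{-2})$.

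Let $\Gamma$ be an antiderivative of $\gamma$, and put
$$
\tilde\Gamma=\Gamma-\frac{\phi^2\gamma'}{8N^2}.
\tag{17}
$$
Let $\mathcal Z$ be the centered zonotope generated by the $N+2$ edge vectors of the polygonal path
$$\Gamma(-1),\ \tilde\Gamma(s_0),\ \dots,\ \tilde\Gamma(s_N),\ \Gamma(1).$$

We first check containment. Let $\|p\|_1=1$, $P=\langle p,\Gamma\rangle$ and $\tilde P=\langle p,\tilde\Gamma\rangle$. Let $x_j$ be the at most $d-1$ sign changes of $p$ in $(-1,1)$, with crossing signs $\sigma_j$. Let $\hat x_j$ be a node nearest to $x_j$; rounding preserves the weak order.

The norm $\|p\|_1$ equals $-2\sum_j\sigma_jP(x_j)$ plus signed values of $P$ at $\pm1$. The number $h_{\mathcal Z}(p)$ is the variation of $\langle p,\cdot\rangle$ along the path. It is therefore at least the same expression with $\tilde P(\hat x_j)$ in place of $P(x_j)$. By Taylor's theorem, uniformly in $p$,
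$$
\sigma_j\big(P(x_j)-\tilde P(\hat x_j)\big)=|p'(x_j)|\Big(\frac{\phi(x_j)^2}{8N^2}-\frac{(\hat x_j-x_j)^2}2\Big)+O(N^{-3})\ge-O(N^{-3}).
$$
Hence $(1+O(N^{-3}))\mathcal Z\supseteq\mathcal K$.

To estimate the volume, let $\tilde{\mathcal K}$ be the zonoid generated by the curve $\tilde\Gamma'$ together with the first and last edges of the path. For $p$ with $d-1$ simple zeros $x_j\in(-1,1)$,
$$
N^2\big(h_{\tilde{\mathcal K}}(p)-\|p\|_1\big)\to-\frac18\int\operatorname{sgn}(p)\,(\phi^2p')'+\frac18\sum_{s=\pm1}\phi(s)^2|p'(s)|=\frac14\sum_j\phi(x_j)^2|p'(x_j)| .
$$
The endpoint terms cancel because $pp'$ is positive at $1$ and negative at $-1$.

Apply this to $p(s)=\det(\gamma(x_1),\dots,\gamma(x_{d-1}),\gamma(s))$ and integrate over the $x_j$. Dominated convergence, (3) and (13) give
$$d\,N^2\big(V(\tilde{\mathcal K},\mathcal K[d-1])-V_0\big)\to\frac{2^d}{4(d-2)!}\int\phi^2\Lambda=3\kappa_dV_0 .$$
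By Minkowski's inequality, $\operatorname{vol}\tilde{\mathcal K}\le V_0\big(1+3\kappa_d/N^2+o(N^{-2})\big)$.

Finally, $\mathcal Z$ arises from $\tilde{\mathcal K}$ by replacing $\tilde\Gamma'$ on each cell by its integral. Let $\mathcal C\subset[-1,1]^d$ be the set of tuples with two coordinates in the same cell. By (3) and the triangle inequality,
$$\operatorname{vol}\tilde{\mathcal K}-\operatorname{vol}\mathcal Z\ge\frac{2^d}{d!}\int_{\mathcal C}\big|\det\big(\tilde\Gamma'(x_1),\dots,\tilde\Gamma'(x_d)\big)\big|\,dx .$$
The set $\mathcal C$ has measure $O(N^{-1})$, so replacing $\tilde\Gamma'$ by $\gamma$ changes the integral by $O(N^{-3})$. Tuples with more than one pair sharing a cell also contribute $O(N^{-3})$. Since $\iint_{I\times I}|x-y|=|I|^3/3$, the right side equals
$$\frac{2^d}{d!}\binom d2\frac1{3N^2}\int\phi^2\Lambda+O(N^{-3})=\frac{2\kappa_dV_0}{N^2}+O(N^{-3}).$$
Thus $\operatorname{vol}\mathcal Z\le V_0(1+\kappa_d/N^2+o(N^{-2}))$. Neither the dilation by $1+O(N^{-3})$ nor replacing $N$ by $N-2$ affects this expansion. Together with Step 4, this proves the theorem. ∎

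### F. Proof of Theorem 4

We use Legendre's equation $(1-s^2)L_k''=2sL_k'-k(k+1)L_k$, together with $\int L_k^2=2/(2k+1)$ and $\int sL_kL_k'=2k/(2k+1)$. They give
$$\int_{-1}^1(1-s^2)\big((L_k')^2-L_kL_k''\big)\,ds=\frac{4k^2}{2k+1}.$$
Summing as in (6) yields $\int(1-s^2)Q_d=4\binom{d+1}3$. By Hölder's inequality,
$$48\kappa_d\le\Big(\int_{-1}^1\frac{ds}{\sqrt{1-s^2}}\Big)^2\int_{-1}^1(1-s^2)Q_d\,ds=\frac{2\pi^2}3(d^3-d).$$

For fixed $\theta\in(0,\pi)$, Laplace's formula [17, Thm. 8.21.2] states that
$$L_k(\cos\theta)=\sqrt{\frac2{\pi k\sin\theta}}\,\cos\Big(\big(k+\tfrac12\big)\theta-\frac\pi4\Big)+O(k^{-3/2}).$$
Combining it with $(1-s^2)L_k'=k(L_{k-1}-sL_k)$ and Legendre's equation, we get
$$\big((L_k')^2-L_kL_k''\big)(\cos\theta)=\frac{2k}{\pi\sin^3\theta}+O(1).$$
Hence $Q_d(\cos\theta)/d^3\to2/(3\pi\sin^3\theta)$. Fatou's lemma gives $\liminf48\kappa_d/d^3\ge2\pi^2/3$, which matches the upper bound. ∎
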